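\documentclass{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{frontmatter}

\title{Speed-gradient boundary control of all mode energies of the sine-Gordon model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy of the sine-Gordon model with one fixed end and one Neumann-actuated end splits into infinitely many nonnegative integrals of motion, the nonlinear mode energies. In this paper all of them are driven to prescribed values by the single boundary input, with no restriction on the parameters of the model. The attainable sequences of mode energies are shown to form an explicit convex set. The key result is that the energy plus a convex polynomial in finitely many values of the Floquet discriminant, taken at nonnegative spectral parameters, has no false minima. It follows that every finite-gap target is asymptotically stabilized by a speed-gradient state feedback with an arbitrary positive gain. If an arbitrarily weak random probing signal vanishing on the target is added, the goal is achieved with probability one from every initial state of finite energy. The same convergence is obtained for every other attainable target by switching between such laws.
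\end{abstract}

\begin{keyword}
boundary control \sep speed-gradient \sep sine-Gordon equation \sep isospectral set \sep finite-gap solution
\MSC[2020] 93C20 \sep 35L71 \sep 37K10
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the shaping of oscillations in a nonlinear distributed system by a weak feedback. The plant is the sine-Gordon equation, the standard model of a long Josephson junction. For finite-dimensional Hamiltonian systems such problems are solved by the speed-gradient method, which regulates the energy or, under independence conditions, several first integrals at once \cite{F96,FP98,SF00}. For an integrable system this means choosing the invariant torus that carries the motion.

For the sine-Gordon model the rigorous speed-gradient theory has dealt with the energy. Control of waves was simulated in \cite{PFA15}. Energy control was established for in-domain actuation in \cite{OFA17} and for boundary state feedback in \cite{DFA18}. Dolgopolik, Fradkov and Andrievsky \cite{DFA} combined the boundary law with an observer, under restrictions on the parameters and assumptions on the closed loop. Their motivation is that a choice of the energy specifies a mode of oscillation. In a distributed system, however, an energy level has codimension one. The same level may contain a breather, a bouncing fluxon and a high-frequency ripple, and an energy controller does not distinguish between them. To select the oscillation one has to control infinitely many integrals with one input.

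Several results bear on this problem. Standing and multiphase sine-Gordon waves can be excited by a chirped distributed forcing, as shown by asymptotic analysis and simulation in \cite{FS06,SF09}. Exact controllability \cite{Cirina,Zuazua} and predictive feedback \cite{SA17} steer semilinear waves in a short time, but with inputs that are not small compared with the state. In the theory of integrable equations, finite-gap solutions are known to be critical points of combinations of conserved quantities \cite{Novikov,Lax}, and such combinations serve as \emph{local} Lyapunov functions \cite{ND10,GP15,DU20}. For equations of focusing type, including the sine-Gordon equation, the global picture is complicated by unstable tori, homoclinic orbits and saddle points of the Floquet discriminant \cite{EFM,LM94}. A gradient method might therefore be expected to get trapped.

In this paper we prove that, for a natural class of goal functions, there are no traps. The energy is written as a sum of nonnegative integrals $H_n$, and the attainable sequences $(H_n)$ are described (Corollaries~\ref{Cor_Modes} and \ref{Cor_Feasible}). The goal function is the energy plus a convex polynomial in finitely many values of the discriminant. Each of its critical points is either a global minimizer or a strict saddle (Theorem~\ref{Th_Landscape}), and each finite-gap isospectral set is the set of minimizers of such a function (Theorem~\ref{Th_Choice}). The speed-gradient law, with a weak random probing signal, then reaches this set almost surely from every initial state (Theorem~\ref{Th_Main}). A switched law does the same for an arbitrary attainable target (Theorem~\ref{Th_All}). These results concern state feedback and hold for all parameters. For finite-gap targets the observer of \cite{DFA} may be used whenever it converges exponentially. We are not aware of an earlier result of this kind for an integrable PDE.

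Section~\ref{Sec_Problem} introduces the mode energies and poses the problem. The control law is derived in Section~\ref{Sec_Law} and analysed in Section~\ref{Sec_Properties}. Section~\ref{Sec_Example} works out the simplest controller.

\section{Problem Formulation}
\label{Sec_Problem}

The plant of \cite{DFA} is $z_{tt} - k z_{xx} + \beta \sin z = 0$ on $(0,1)$, with $k, \beta > 0$. Taking $\sqrt\beta\, t$ and $\sqrt{\beta/k}\, x$ as new variables we bring it to the form
\begin{gather}
  z_{tt} - z_{xx} + \sin z = 0, \quad t \ge 0, \quad x \in (0, L), \label{SG} \\
  z(t, 0) = 0, \quad z_x(t, L) = u(t), \quad y(t) = z_t(t, L), \label{BC}
\end{gather}
where $L = \sqrt{\beta/k}$ is an arbitrary positive number. The state $\zeta = (z, p)$, $p = z_t$, belongs to the Hilbert space
$$
  X = \{ (z,p) \in W^1_2(0,L) \times L_2(0,L) \mid z(0) = 0 \}, \qquad \|\zeta\|^2 = \int_0^L (z_x^2 + p^2) \, dx,
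$$
whose complexification is denoted by $X_{\mathbb C}$. The energy is
$$
  H(\zeta) = \tfrac12 \|\zeta\|^2 + \int_0^L (1 - \cos z) \, dx.
$$

Write $c = \cos(z/2)$ and $s = \sin(z/2)$. For $\lambda = \kappa^2 \in \mathbb C$ let $W = (A, B, C, D)$ be the solution of
\begin{equation} \label{Lax}
  A_x = -\lambda c D, \quad B_x = -\tfrac12 p D, \quad C_x = s D, \quad D_x = c A + \tfrac12 p B - (\lambda + 1) s C
\end{equation}
with $W = (1,0,0,0)$ at $x = 0$. This is the equation for Sklyanin's two-row monodromy matrix \cite{Sklyanin,MacIntyre}, written in real coordinates; the properties that we need are verified below. The symbols $A(\lambda), \dots, D(\lambda)$, or $D(\zeta, \lambda)$, denote the values at $x = L$, and $D(\lambda)$ is called the \emph{discriminant}. These values are entire functions on $X_{\mathbb C} \times \mathbb C$, bounded on bounded sets. By the Arzel\`a--Ascoli theorem they are sequentially weakly continuous in $\zeta$.

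System \eqref{Lax} preserves a quadratic form:
\begin{equation} \label{Form}
  \langle W, W \rangle := A^2 + \lambda B^2 + \lambda(\lambda + 1) C^2 + \lambda D^2 = 1.
\end{equation}
Moreover, $(B^2 + (\lambda+1) C^2 + D^2)_x = 2cAD$. Hence for $\zeta \in X$
\begin{equation} \label{Bounds}
  \lambda D(\lambda)^2 \le 1, \quad |B(\lambda)| \le L, \quad |D(\lambda)| \le L \qquad \forall \lambda \ge 0.
\end{equation}
Define the \emph{mode energies}
$$
  H_n(\zeta) = \frac{8}{L} \Big( 1 - (-1)^n \kappa_n D(\zeta, \kappa_n^2) \Big) \ge 0, \qquad
  \kappa_n = \frac{\pi}{L} \Big( n + \frac12 \Big), \quad n = 0, 1, \dots
$$
The quadratic part of $H_n$ at $\zeta = 0$ is the energy of the mode $\sin \kappa_n x$ of the linearized equation. It is proved in Lemma~\ref{Lem_Flux} and Corollary~\ref{Cor_Modes} that each $H_n$ is conserved when $u = 0$, and that
\begin{equation} \label{Modes}
  H = \sum_{n=0}^\infty H_n, \qquad
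  D(\lambda) = \frac{\sin \kappa L}{\kappa} + \frac{\cos \kappa L}{4} \sum_{n=0}^\infty \frac{H_n}{\lambda - \kappa_n^2}.
\end{equation}

Given a nonnegative summable sequence $(H_n^*)$, define $H^*$ and $D^*$ by \eqref{Modes}. The sequence is called \emph{feasible} if $\lambda D^*(\lambda)^2 \le 1$ for all $\lambda > 0$. Feasible sequences form a convex set. The corresponding \emph{isospectral set} is
$$
  \cT^* = \{ \zeta \in X \mid H_n(\zeta) = H_n^* \ \ \forall n \} = \{ \zeta \in X \mid D(\zeta, \cdot) = D^* \}.
$$
The control problem is to find, for a given feasible sequence, a feedback such that
\begin{equation} \label{Goal}
  \dist_X(\zeta(t), \cT^*) \to 0 \quad \text{as } t \to +\infty.
\end{equation}
Goal \eqref{Goal} implies $H(\zeta(t)) \to H^*$, which is the goal of \cite{DFA}, and $\sum_n |H_n(\zeta(t)) - H_n^*| \to 0$. By \eqref{Bounds} and \eqref{Modes} the latter is impossible for a sequence that is not feasible.

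A state, or its isospectral set, is called \emph{finite-gap} if the entire function
$$
  \Lambda(\lambda) = 1 - \lambda D(\lambda)^2
$$
has only finitely many non-real zeros. With the notation $m(\lambda) = (A(\lambda), B(\lambda), C(\lambda))$, identity \eqref{Form} reads $\Lambda = \langle m, m \rangle$.

\section{Goal Function and Speed-Gradient Control Law}
\label{Sec_Law}

We first need a rule for differentiating $W$. For $h \in \mathbb C^6$ put
$$
  K(h) = \begin{pmatrix}
    0 & -\lambda h_1 & -\lambda(\lambda+1) h_2 & -\lambda h_3 \\
    h_1 & 0 & (\lambda+1) h_4 & -h_5 \\
    h_2 & -h_4 & 0 & -h_6 \\
    h_3 & h_5 & (\lambda+1) h_6 & 0
  \end{pmatrix}.
$$
System \eqref{Lax} is $W_x = UW$ with $U = K(0,0,c,0,p/2,-s)$. Matrix multiplication gives $[U, K(h)] = K(\cA h)$, where
\begin{equation} \label{Adjoint}
\begin{aligned}
  (\cA h)_1 &= c h_5 - \tfrac12 p h_3, & (\cA h)_4 &= -\tfrac12 p h_6 - s h_5, \\
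  (\cA h)_2 &= c h_6 + s h_3, & (\cA h)_5 &= -\lambda c h_1 + (\lambda+1) s h_4, \\
  (\cA h)_3 &= \tfrac12 p h_1 - (\lambda+1) s h_2, \quad & (\cA h)_6 &= -\lambda c h_2 + \tfrac12 p h_4.
\end{aligned}
\end{equation}
In particular, $K(h)W$ solves \eqref{Lax} whenever $h_x = \cA h$. Let $\delta$ denote the derivative with respect to $\zeta$ in a direction $v = (v_1, v_2) \in X_{\mathbb C}$. Then $\delta U = K(\iota v)$ with $\iota v = \frac12 (0, 0, -s v_1, 0, v_2, -c v_1)$, and
\begin{equation} \label{Rule}
  h_x = \cA h + \iota v, \quad h_1(0) = h_2(0) = h_3(0) = 0 \quad \Longrightarrow \quad \delta W = K(h) W.
\end{equation}
Indeed, both sides solve $Y_x = UY + (\delta U) W$, $Y(0) = 0$. If $z \in W^2_2$, $p \in W^1_2$ and $p(0) = 0$, substitution into \eqref{Adjoint} shows that the premise of \eqref{Rule} holds for
\begin{equation} \label{TimePart}
  h = (s, 0, 0, c, z_x/2, 0), \qquad v = (p, \, z_{xx} - \sin z).
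\end{equation}

\begin{lemma} \label{Lem_Flux}
Along every finite-energy solution of \eqref{SG}, \eqref{BC} with a locally square integrable input, $\dot H = u y$, and at $x = L$
\begin{equation} \label{Flux}
  \dot A = -\lambda s B, \quad \dot B = sA + (\lambda+1) cC - \tfrac12 u D, \quad \dot C = -cB, \quad \dot D = \tfrac12 u B.
\end{equation}
\end{lemma}

\begin{proof}
For strong solutions the first identity follows by integration by parts, and \eqref{Flux} is \eqref{Rule} for the pair \eqref{TimePart}. The integrated identities extend to all solutions by density and continuous dependence on the data (Lemma~\ref{Lem_WellPosed} below).
\end{proof}

Fix distinct numbers $\lambda_1, \dots, \lambda_N \ge 0$ and a convex polynomial $\Phi \colon \mathbb R^N \to \mathbb R$, and take the goal function
\begin{equation} \label{Q}
  Q(\zeta) = H(\zeta) + \Phi\big( D(\zeta, \lambda_1), \dots, D(\zeta, \lambda_N) \big).
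\end{equation}
It has the form $\frac12 \|\zeta\|^2 + G(\zeta)$ with $G$ bounded and weakly continuous. Hence $Q$ attains its minimum, and every minimizing sequence has a norm convergent subsequence. When $Q$ is used in a control law, we normalize the constant term of $\Phi$ so that $\min Q = 0$. Lemma~\ref{Lem_Flux} yields
\begin{equation} \label{Speed}
  \dot Q = u g, \qquad g = y + b(\zeta), \qquad b(\zeta) = \frac12 \sum_{j=1}^N \partial_j \Phi \cdot B(\zeta, \lambda_j).
\end{equation}
Thus $g$ is the speed gradient, and we consider the law
\begin{equation} \label{Law}
  u(t) = -\gamma g(t) + d(t), \qquad \gamma > 0.
\end{equation}
The term $d$ is a probing signal. Some such term is needed for a global result, since for $d = 0$ the origin is an equilibrium. Put $T = 2L$, fix $\varepsilon \ge 0$, and for $0 \le t < T$ and $n = 0, 1, \dots$ let
\begin{equation} \label{Probe}
  d(nT + t) = \varepsilon \min\{ 1, Q(\zeta(nT)) \} \, \xi_n(t), \qquad
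  \xi_n(t) = \sum_{i=0}^\infty \frac{\omega_{ni}}{2^{i+1}} \cos \frac{\pi i t}{T},
\end{equation}
where the $\omega_{ni}$ are independent and uniformly distributed on $[-1,1]$. Then $|d| \le \varepsilon$. The support $\Xi$ of the law of $\xi_n$ is compact in $L_2(0,T)$ and contains all sufficiently small multiples of any cosine polynomial.

\section{Properties of the Designed Control System}
\label{Sec_Properties}

\subsection{A Trace Formula}

\begin{lemma} \label{Lem_Asympt}
Let $P = cA - \lambda s C$. Uniformly for $\zeta$ in a compact subset of $X_{\mathbb C}$ and $x \in [0,L]$,
\begin{gather}
  |P - \cos \kappa x| + |\kappa D - \sin \kappa x| = o\big( e^{|\im \kappa| x} \big) \quad \text{as } |\kappa| \to \infty, \label{As1} \\
  2 \tau e^{-\tau L} D(-\tau^2) = 1 - \frac{H(\zeta)}{4\tau} + o(1/\tau) \quad \text{as } \tau \to +\infty. \label{As2}
\end{gather}
\end{lemma}

\begin{proof}
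With $S = sA + \lambda c C$, system \eqref{Lax} becomes
$$
  P_x = -\lambda D - \frac{z_x S}{2}, \quad D_x = P + \frac{pB}{2} + \frac{s(sP - cS)}{\lambda}, \quad
  S_x = \frac{z_x P}{2}, \quad B_x = -\frac{pD}{2}.
$$
For the vector $(P, \kappa D, S, \kappa B)$ this is a rotation of the first two components with speed $\kappa$, perturbed by a matrix that is bounded in $L_1$ for $|\kappa| \ge 1$. Apply Duhamel's formula to the difference between this vector and $(\cos \kappa x, \sin \kappa x, 0, 0)$. The free term consists of $O(|\kappa|^{-1} e^{|\im\kappa| x})$ and of the integrals over $[0,x]$ of $\frac12 z_x \cos \kappa x$ and $-\frac12 p \sin \kappa x$. These integrals are $o(e^{|\im\kappa|x})$, as one sees by approximating $z_x$ and $p$ by smooth functions and integrating by parts. Gronwall's inequality gives \eqref{As1}.

Let $\lambda = -\tau^2$ and $Z^\pm = e^{-\tau x}(P \pm \tau D)$. Then $Z^\pm(0) = 1$, $Z^+_x = F^+$ and $Z^-_x + 2\tau Z^- = F^-$, where
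$$
  F^\pm = e^{-\tau x} \Big( -\frac{z_x S}{2} \pm \frac{\tau p B}{2} \mp \frac{s(sP - cS)}{\tau} \Big).
$$
By \eqref{As1}, $e^{-\tau x} P$ and $\tau e^{-\tau x} D$ are bounded and tend to $1/2$ for $x > 0$. Convolution with $\tau e^{-\tau x}$ is an approximate identity, so $\tau e^{-\tau x} S \to z_x/4$ and $\tau^2 e^{-\tau x} B \to -p/4$ in $L_2$. Therefore $\tau F^\pm$ converge in $L_1$, and the limit of $\tau F^+$ is $-(z_x^2 + p^2)/8 - s^2/2$. Its integral equals $-H/4$. Thus $\tau(Z^+(L) - 1) \to -H/4$ and $\tau Z^-(L) \to 0$, which is \eqref{As2}. Both arguments remain valid along a convergent sequence of states, which gives the uniformity.
\end{proof}

Let $\zeta \in X$, and let $\Gamma_n$ be the circle $|\lambda| = (\pi n/L)^2$. On these circles $|\cos \kappa L| \, e^{-|\im \kappa| L}$ is bounded away from zero, so $\Lambda = (1 + o(1)) \cos^2 \kappa L$ there. By Rouch\'e's theorem, for large $n$ the function $\Lambda$ has $2n$ zeros inside $\Gamma_n$. Further, $\Lambda \ge 0$ on $\mathbb R$ and $\Lambda \ge 1$ on $(-\infty, 0]$. Hence $\zeta$ is finite-gap if and only if, for all large $n$, the two zeros between $\Gamma_n$ and $\Gamma_{n+1}$ form one double zero $\nu_n > 0$. In that case \eqref{As1} gives
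\begin{equation} \label{Signs}
  \sqrt{\nu_n} \, D(\nu_n) = (-1)^n \quad \text{for large } n.
\end{equation}

A meromorphic function $\rho$, real on $\mathbb R$, is called a \emph{weight} for $\zeta$ if $\rho^2 \Lambda$ is rational and $\rho \cos \kappa L \to 1$ as $\lambda \to \infty$ on the circles $\Gamma_n$ and on the negative axis. An entire function $f$ is called an \emph{increment of size} $\eta$ if $f = o(e^{|\im\kappa|L})$ on the circles $\Gamma_n$ and $8 \tau^2 e^{-\tau L} f(-\tau^2) \to -\eta$ as $\tau \to +\infty$.

\begin{lemma} \label{Lem_Trace}
Let $\rho$ be a weight for $\zeta \in X$, and let $f$ be an increment of size $\eta$.
\begin{enumerate}
\item[(a)] The state $\zeta$ is finite-gap. Outside a large disc the poles of $\rho$ are exactly the $\nu_n$, they are simple, and $D(\nu_n) \Res_{\nu_n} \rho < 0$.
\item[(b)] The function $\rho f$ is the sum of its principal parts. If $D(\nu_n) f(\nu_n) \le 0$ for large $n$, then the sum of all residues of $\rho f$ equals $\eta/4$.
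\item[(c)] If $f(\nu_n) = f'(\nu_n) = 0$ for large $n$, then $f = 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\rho^2 \Lambda$ is rational, all large zeros of $\Lambda$ have even order. So each large annulus contains one double zero, which is real by symmetry. In this annulus $\rho$ has no zeros and one simple pole $\nu_n$. The sign of $\rho$ at $(\pi n/L)^2 < \nu_n$ is $(-1)^n$, so the sign of the residue is $(-1)^{n+1}$. It remains to use \eqref{Signs}.

(b) We have $\rho f \to 0$ on $\Gamma_n$, and Cauchy's formula gives the expansion. Multiply it by $\lambda = -\tau^2$ and let $\tau \to \infty$. The function $\lambda \rho f$ tends to $\eta/4$, and each term of the series tends to the corresponding residue. The tail is $\sum r_n \tau^2/(\tau^2 + \nu_n)$ with residues $r_n \ge 0$, so the monotone convergence theorem applies.

(c) The function $\rho^2 f$ has finitely many poles and tends to zero on $\Gamma_n$. Hence it is rational. It decays exponentially on the negative axis, and so it vanishes.
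\end{proof}

\begin{corollary} \label{Cor_Modes}
Formulas \eqref{Modes} hold for every $\zeta \in X$.
\end{corollary}

\begin{proof}
The zero state has discriminant $\kappa^{-1} \sin \kappa L$ and weight $\rho = 1/\cos\kappa L$. By Lemma~\ref{Lem_Asympt}, $f = D(\zeta, \cdot) - \kappa^{-1} \sin \kappa L$ is an increment of size $H(\zeta)$. The residue of $\rho f$ at $\kappa_n^2$ is $H_n(\zeta)/4 \ge 0$. Apply Lemma~\ref{Lem_Trace}(b).
\end{proof}

For any feasible sequence, $D^* - \kappa^{-1}\sin\kappa L$ is an increment of size $H^*$. This is seen directly from \eqref{Modes}, because $|\lambda - \kappa_i^2| \ge \pi |\kappa|/(2L)$ on $\Gamma_n$. Consequently, $D^* - D(\zeta, \cdot)$ is an increment of size $H^* - H(\zeta)$.

\subsection{Absence of False Minima}

The next lemma is an infinitesimal form of the dressing construction \cite{ZS}. For a function $h \colon [0,L] \to \mathbb C^6$ put $v(h) = \big( -2h_2, \, 2(c h_1 - s h_4) \big)$.

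\begin{lemma} \label{Lem_Dressing}
Let $h(x, \lambda)$ be a solution of $h_x = \cA h$ that is meromorphic near $\lambda_0$, with principal part $h^-$ and residue $r$. Suppose that $K(h)W$ at $x = L$ is holomorphic at $\lambda_0$. Then $v(r) \in X_{\mathbb C}$, and in this direction $\delta W = K(h^-) W$ for all $\lambda \ne \lambda_0$.
\end{lemma}

\begin{proof}
Since $K(h)W$ solves \eqref{Lax}, its value $(0, h_1, h_2, h_3)$ at $x = 0$ is also holomorphic. So the first three components of $h^-$ and $r$ vanish at $x = 0$, and $v(r) \in X_{\mathbb C}$. Write $\cA = \cA_0 + \lambda \cA_1$. The principal part of $\cA h$ is $\cA h^- - \cA_1 r$, and \eqref{Adjoint} shows that $-\cA_1 r = \iota v(r)$. Hence $h^-$ satisfies the premise of \eqref{Rule}.
\end{proof}

For $R \in \mathbb C^3$ let $h[R] = (-(\lambda+1) R_3, R_2, 0, R_1, 0, 0)$. Then, at $x = L$,
\begin{equation} \label{Cross}
  K(h[R]) W = \big( \lambda(\lambda+1) (m \times R)_1, \ (\lambda+1)(m \times R)_2, \ (m \times R)_3, \ 0 \big).
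\end{equation}
Let $h^\lambda$ solve $h_x = \cA h$ with $h^\lambda(L) = h[m(\lambda)]$. We claim that
\begin{equation} \label{Gradient}
  \delta D(\lambda) = \frac12 \int_0^L \big( (c h^\lambda_1 - s h^\lambda_4) v_1 + h^\lambda_2 v_2 \big) \, dx.
\end{equation}
Indeed, by \eqref{Adjoint} the bilinear form
$$
  \Pi(h, l) = h_2 l_5 + h_5 l_2 + h_3 l_4 + h_4 l_3 - h_1 l_6 - h_6 l_1
$$
satisfies $\Pi(\cA h, l) + \Pi(h, \cA l) = 0$. Let $l_x = \cA l + \iota v$, $l(0) = 0$. By \eqref{Rule}, at $x = L$ we have $\delta D = l_3 A + l_5 B + (\lambda+1) l_6 C = \Pi(h^\lambda, l)$. This equals $\int_0^L \Pi(h^\lambda, \iota v) \, dx$, which is \eqref{Gradient}.

\begin{theorem} \label{Th_Landscape}
Let $Q$ be given by \eqref{Q}, with $\lambda_j \ge 0$ and a convex polynomial $\Phi$. Every critical point $\zeta$ of $Q$ is finite-gap. If, in addition, $Q''(\zeta) \ge 0$, then for every feasible sequence
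\begin{equation} \label{Optimal}
  Q(\zeta) \le H^* + \Phi\big( D^*(\lambda_1), \dots, D^*(\lambda_N) \big),
\end{equation}
with equality only if $D^* = D(\zeta, \cdot)$. Consequently, the minimizers of $Q$ form exactly one isospectral set, and at every other critical point $Q''(\zeta)[v,v] < 0$ for some $v \in X$.
\end{theorem}

\begin{proof}
\emph{Step 1: a critical point has a weight.} Let $a_j = -\frac14 \partial_j \Phi$ at the critical point $\zeta$, and let $r = \sum a_j h^{\lambda_j}$. By \eqref{Gradient}, the equation $Q'(\zeta) = 0$ means that
\begin{equation} \label{Euler}
  p = 2 r_2, \qquad z_{xx} - \sin z = -2(c r_1 - s r_4), \qquad z_x(L) = 0.
\end{equation}
Thus $(p, z_{xx} - \sin z) + v(r) = 0$. By \eqref{Cross}, Lemma~\ref{Lem_Dressing} applies to $h^\lambda/(\lambda - \lambda_j)$. Together with \eqref{Rule} and \eqref{TimePart} it gives
$$
  K\Big( (s, 0, 0, c, z_x/2, 0) + \sum_j \frac{a_j h^{\lambda_j}}{\lambda - \lambda_j} \Big) W = 0.
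$$
From now on $c$, $s$ and $P$ are taken at $x = L$. At this point the argument of $K$ equals $h[R]$, where
$$
  R(\lambda) = \Big( c, \ 0, \ -\frac{s + \sum_j a_j C(\lambda_j)}{\lambda + 1} \Big) + \sum_j \frac{a_j m(\lambda_j)}{\lambda - \lambda_j}.
$$
By \eqref{Cross}, $R = \rho m$ with the meromorphic function $\rho = R_1/A$. Identity \eqref{Form} gives $A(-1)^2 \ge 1$, so $\rho$ and $R$ have no pole at $\lambda = -1$. Therefore
\begin{equation} \label{NoPole}
  s + \sum_j a_j C(\lambda_j) = 0.
\end{equation}
Now $\rho^2 \Lambda = \langle R, R \rangle$ is rational, and $\rho P = c R_1 - \lambda s R_3 \to c^2 + s^2 = 1$ as $\lambda \to \infty$. In view of \eqref{As1}, $\rho$ is a weight. By Lemma~\ref{Lem_Trace}, $\zeta$ is finite-gap. Define
$$
  \sigma(\lambda) = \rho(\lambda) - \sum_j \frac{a_j}{\lambda - \lambda_j}.
$$
The formula for $R$ shows that $\sigma m$ is entire. Hence at each pole of $\sigma$ one has $m = 0$ and $\lambda D^2 = 1$. In particular, no pole lies in $(-\infty, 0]$.

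\emph{Step 2: variations attached to a pole.} Let $\lambda_0$ be a pole of $\sigma$ of order $\ell$, and let $\ell'$ be the order of the zero of the vector $m$ at $\lambda_0$. For a constant $R^0 \in \mathbb C^3$ define the entire vector $w$ by
$$
  (w(\lambda), 0) = (\lambda - \lambda_0)^{-\ell'} K(h[R^0]) W \big|_{x = L}.
$$
By \eqref{Cross}, $w(\lambda_0)$ runs over a two-dimensional subspace of $\mathbb C^3$ as $R^0$ varies. A nondegenerate quadratic form on $\mathbb C^3$ cannot vanish on such a subspace. So we can fix $R^0$ with $\langle w, w \rangle \ne 0$ at $\lambda_0$. If $\lambda_0$ is real, we take $R^0$ real, and then $\langle w, w \rangle > 0$ at $\lambda_0$.

Let $\varphi$ be a polynomial, real if $\lambda_0$ is real. Apply Lemma~\ref{Lem_Dressing} to the solution with $h(L, \lambda) = \varphi(\lambda) (\lambda - \lambda_0)^{-\ell'} h[R^0]$. If $\lambda_0$ is real, the resulting direction is real. Otherwise add to it its complex conjugate. In both cases we obtain $v \in X$. The components $3$, $5$ and $6$ of $h^-(L)$ vanish, so in the direction $v$:
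\begin{itemize}
\item $\delta D \equiv 0$;
\item away from $\lambda_0$ and $\bar\lambda_0$, the vector $\delta m$ is a holomorphic matrix times $m$;
\item near $\lambda_0$, the vector $\delta m - \varphi w$ is a holomorphic matrix times $m$.
\end{itemize}

\emph{Step 3: the second variation.} Differentiating \eqref{Form} twice in the direction $v$ we get
$$
  \lambda D \, \delta^2 D = -\langle \delta m, \delta m \rangle - \langle m, \delta^2 m \rangle.
$$
Recall that $\sigma m$ is entire and that $\lambda D \ne 0$ at the poles of $\sigma$. It follows that $\sigma \, \delta^2 D$ is holomorphic away from $\lambda_0$ and $\bar\lambda_0$. At $\lambda_0$ it has the same principal part as $-\varphi^2 \psi$, where
$$
  \psi = \frac{\sigma \langle w, w \rangle}{\lambda D}
$$
has a pole of order exactly $\ell$.

Apply Lemma~\ref{Lem_Asympt} on the complex disc $\{ \zeta + \epsilon v \mid |\epsilon| \le 1 \}$ and use Cauchy's formula in $\epsilon$. This shows that $\delta^2 D$ is an increment of size $\delta^2 H$. It vanishes at all large $\nu_n$, since these are poles of $\sigma$. As $\delta D = 0$, Lemma~\ref{Lem_Trace}(b) yields
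$$
  Q''(\zeta)[v,v] = \delta^2 H - 4 \sum_j a_j \, \delta^2 D(\lambda_j) = 4 \sum \Res (\sigma \, \delta^2 D).
$$
Hence $Q''(\zeta)[v,v]$ equals $-4 \Res_{\lambda_0} (\varphi^2 \psi)$ if $\lambda_0$ is real, and $-8 \operatorname{Re} \Res_{\lambda_0} (\varphi^2 \psi)$ otherwise.

Suppose that $Q''(\zeta) \ge 0$. If $\ell \ge 2$, take $\varphi = 1 + \epsilon (\lambda - \lambda_0)^{\ell - 1}$. The residue is then a nonconstant affine function of $\epsilon$, and the second variation can be made negative. If $\ell = 1$ and $\lambda_0$ is not real, the same is achieved by a complex constant $\varphi$. So $\ell = 1$ and $\lambda_0 > 0$. Taking $\varphi = 1$ we conclude that
\begin{equation} \label{GoodPoles}
  \text{every pole } \nu \text{ of } \sigma \text{ is simple and positive, and } D(\nu) \Res_\nu \sigma < 0.
\end{equation}

\emph{Step 4: global optimality.} Take a feasible sequence and put $f = D^* - D(\zeta, \cdot)$. At a pole $\nu$ of $\sigma$ we have $|D^*(\nu)| \le \nu^{-1/2} = |D(\nu)|$, so $D(\nu) f(\nu) \le 0$. By the convexity of $\Phi$, Lemma~\ref{Lem_Trace}(b) and \eqref{GoodPoles}, the right-hand side of \eqref{Optimal} exceeds the left-hand side by at least
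$$
  H^* - H(\zeta) - 4 \sum_j a_j f(\lambda_j) = 4 \sum_\nu f(\nu) \Res_\nu \sigma \ge 0.
$$
In the case of equality, $f(\nu) = 0$ at every pole. Then both $\kappa D$ and $\kappa D^*$ have an extremum at $\nu$, and so $f'(\nu) = 0$. Lemma~\ref{Lem_Trace}(c) gives $f = 0$.

The last assertion follows, because a minimizer exists and the mode energies of any state form a feasible sequence.
\end{proof}

\begin{remark}
Identity \eqref{Form} represents $\Lambda$ as a weighted sum of three squares. A finite-dimensional relative of Theorem~\ref{Th_Landscape} is the absence of spurious second-order critical points for sums of squares of univariate polynomials \cite{LYP}. Interpolation at periodic eigenvalues, as in Lemma~\ref{Lem_Trace}, is a classical tool for Hill's equation \cite{MT}. Descriptions of all discriminants, such as the one that follows, were obtained for Hill and Dirac operators by inverse spectral methods \cite{MO,Tkachenko}.
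\end{remark}

Fix a feasible sequence. Let $j(i) - 1$ be the exponent of the largest power of $2$ dividing $i$, and put
\begin{equation} \label{Vn}
  V_n(\zeta) = H(\zeta) - H^* + \sum_{i=1}^n \frac1i \Big( D\big(\zeta, 1/j(i)\big) - D^*\big(1/j(i)\big) \Big)^2.
\end{equation}
Each $V_n$ has the form \eqref{Q}, and $V_{n+1} \le V_n + 4L^2/n$ whenever $|D^*| \le L$ on $[0,1]$. For each $j$, the total coefficient of the point $1/j$ tends to infinity with $n$.

\begin{corollary} \label{Cor_Feasible}
For every feasible sequence the set $\cT^*$ is nonempty and compact. If $n_i \to \infty$ and $\limsup V_{n_i}(\zeta_i) \le 0$, then $\dist(\zeta_i, \cT^*) \to 0$.
\end{corollary}

\begin{proof}
Such a sequence $\zeta_i$ satisfies $\limsup H(\zeta_i) \le H^*$ and $D(\zeta_i, 1/j) \to D^*(1/j)$ for each $j$. Let $\zeta$ be the weak limit of a subsequence. Then $D(\zeta, \cdot) = D^*$ by the identity theorem, so $\zeta \in \cT^*$ and $H(\zeta) = H^*$. Hence the norms converge, and the convergence is strong. By \eqref{Optimal} we have $\min V_n \le 0$, so the minimizers of $V_n$ form such a sequence, and $\cT^* \ne \emptyset$. Any sequence in $\cT^*$ is also of this kind, which gives compactness.
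\end{proof}

For a finite-gap target a single goal function suffices, and it can be written down explicitly.

\begin{theorem} \label{Th_Choice}
Every finite-gap isospectral set $\cT^*$ is the set of minimizers of a function \eqref{Q} with an affine $\Phi$.
\end{theorem}

\begin{proof}
Let $\Lambda^* = 1 - \lambda (D^*)^2$. Choose $N \ge 1$ so large that $\Lambda^*$ has $2N$ zeros $e_1, \dots, e_{2N}$ inside $\Gamma_N$, that its other zeros are the double zeros $\nu_n$, $n \ge N$, and that \eqref{Signs} holds for $n \ge N$. Take any distinct $\lambda_1, \dots, \lambda_N \ge 0$ inside $\Gamma_N$, and define $\rho$ by
$$
  \frac{1}{\rho(\lambda)^2} = \Lambda^*(\lambda) \, \frac{\prod_{j=1}^N (\lambda - \lambda_j)^2}{\prod_{i=1}^{2N} (\lambda - e_i)}, \qquad
  \rho > 0 \text{ on } (-\infty, 0).
$$
This is possible because the right-hand side is entire, is positive on $(-\infty,0)$ and has only double zeros. We have $\rho^2 \cos^2 \kappa L \to 1$ on the circles $\Gamma_n$ and on the negative axis, and each circle meets this axis. So $\rho$ is a weight for the states in $\cT^*$.

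Since $\rho$ has no zeros, its residues at $\nu_N < \nu_{N+1} < \dots$ alternate in sign, as do the numbers $D^*(\nu_n)$. Thus the inequality in Lemma~\ref{Lem_Trace}(a) holds for all $n \ge N$. With $a_j = \Res_{\lambda_j} \rho$, Lemma~\ref{Lem_Trace}(b) gives for every $\zeta \in X$
\begin{multline*}
  Q(\zeta) := H(\zeta) - H^* - 4 \sum_{j=1}^N a_j \big( D(\zeta, \lambda_j) - D^*(\lambda_j) \big) \\
  = 4 \sum_{n \ge N} \frac{|\Res_{\nu_n} \rho|}{\sqrt{\nu_n}} \Big( 1 - (-1)^n \sqrt{\nu_n} \, D(\zeta, \nu_n) \Big) \ge 0.
\end{multline*}
The function $Q$ vanishes on $\cT^*$, and by Theorem~\ref{Th_Landscape} it vanishes nowhere else.
\end{proof}

\begin{remark}
A finite-gap target is finite-dimensional. Equations \eqref{Euler} and $h^{\lambda_j}_x = \cA h^{\lambda_j}$ form a closed system of ordinary differential equations in $x$. Therefore $\zeta \mapsto (z(L), m(\lambda_1), \dots, m(\lambda_N))$ embeds $\cT^*$ into $\mathbb R^{3N+1}$.
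\end{remark}

\subsection{Global Well-Posedness of the Closed-Loop System}

\begin{lemma} \label{Lem_WellPosed}
For $\gamma \ge 0$, $\zeta^0 \in X$ and locally square integrable $d$, system \eqref{SG}, \eqref{BC}, \eqref{Law} has a unique global solution with $\zeta(0) = \zeta^0$. The pair $(\zeta, y) \in C([0,T]; X) \times L_2(0,T)$ depends smoothly on $(\zeta^0, d)$.

Let $\gamma > 0$ and let $d$ be given by \eqref{Probe}. Then the closure $\cR(\zeta^0)$ of the set of all values $\zeta(nT)$, where $n \ge 0$ and $\xi_0, \xi_1, \ldots \in \Xi$, is compact.
\end{lemma}

\begin{proof}
Consider the linear problem
$$
  z_{tt} - z_{xx} = F, \qquad z(t,0) = 0, \qquad z_x(t,L) + \gamma z_t(t,L) = F_0(t).
$$
Integration of $z_t \pm z_x$ along characteristics solves it uniquely. It also bounds the state in $C([0,T];X)$, and the boundary traces of $z_t$ and $z_x$ in $L_2(0,T)$, by $\|\zeta^0\|$ and the $L_2$ norms of $F$ and $F_0$. Our system corresponds to $F = -\sin z$ and $F_0 = -\gamma b(\zeta) + d$. The maps $\sin z$ and $b$ are smooth, Lipschitz on bounded sets, and bounded by \eqref{Bounds}. The contraction principle gives the first assertion.

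In time $T = 2L$ each characteristic is reflected once at each end. Hence
$$
  \zeta((n+1)T) = \varrho \, \zeta(nT) + \chi_n, \qquad \varrho = \frac{\gamma - 1}{\gamma + 1},
$$
where $\chi_n$ is a bounded linear function of $F$ and $F_0$ on the $n$th period. For $\gamma > 0$ we have $|\varrho| < 1$, so all solutions issuing from $\zeta^0$ are uniformly bounded. On each period, $\sin z$ is then bounded in $W^1_2((0,T) \times (0,L))$, the function $b(\zeta(\cdot))$ is bounded in $W^1_2(0,T)$ by \eqref{Flux}, and $d \in [0, \varepsilon] \cdot \Xi$. So all $\chi_n$ lie in a compact set $\mathcal C \ni 0$. Thus $\cR(\zeta^0)$ is contained in the compact set $[-1,1] \cdot \zeta^0 + \sum_{i \ge 0} \varrho^i \mathcal C$.
\end{proof}

Below $\zeta^f$ is the solution with $u = 0$ and $\zeta^f(0) = \zeta^0$. Norms of signals are taken in $L_2(0,T)$, and $M$ denotes various positive constants.

\begin{lemma} \label{Lem_Descent}
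The derivative at $u = 0$ of the map $u \mapsto \zeta(T)$ is onto $X$. Under the law \eqref{Law} with $\gamma > 0$, for $(\zeta^0, d)$ in a bounded set,
\begin{equation} \label{Descent}
\begin{gathered}
  Q(\zeta(T)) \le Q(\zeta^0) - M^{-1} \| Q'(\zeta^f(T)) \|^2 + M \|d\|^2, \\
  Q(\zeta(t)) \le Q(\zeta^0) + M \|d\|^2 \quad \forall t \in [0,T].
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We exchange the roles of $t$ and $x$, as in \cite{Cirina,Zuazua}. Given $v \in X$, solve the linearized equation $w_{tt} - w_{xx} + (\cos z^f) w = 0$ with homogeneous boundary conditions and with state $v$ at time $T$. Let $\phi(t) = w_x(t,0)$ for $|t - T| \le L$, and $\phi(t) = 0$ otherwise. Now solve the same equation on $\mathbb R \times [0,L]$ as an evolution in $x$, with Cauchy data $(0, \phi)$ at $x = 0$. The new solution coincides with $w$ for $|t - T| \le L - x$ and vanishes for $t \le L - x$. So its Neumann trace $u_v$ at $x = L$ steers the linearized system from $0$ to $v$. The energy estimates give $\|u_v\| \le M \|v\|$.

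Differentiating the identity $Q(\zeta(T)) - Q(\zeta^0) = \int_0^T ug \, dt$ at $u = 0$, we get $Q'(\zeta^f(T)) v = \int_0^T u_v g^f dt$, where $g^f$ is the speed gradient along $\zeta^f$. Since $\|g - g^f\| \le M \|u\|$, it follows that
$$
  \| Q'(\zeta^f(T)) \| \le M \|g^f\| \le M ( \|g\| + \|d\| ).
$$
Together with
\begin{equation} \label{Dissipation}
  \dot Q = -\gamma g^2 + dg \le -\frac{\gamma}{2} g^2 + \frac{d^2}{2\gamma}
\end{equation}
this gives \eqref{Descent}.
\end{proof}

\subsection{Performance of the Control System}

Recall that $Q = \frac12 \|\zeta\|^2 + G$, where $G$ is entire, weakly continuous and bounded on bounded subsets of $X_{\mathbb C}$. By Cauchy's formula, $G'(\zeta_i) v_i \to G'(\zeta) v$ whenever $\zeta_i \to \zeta$ and $v_i \to v$ weakly. So $G'$ is a compact map. It follows that bounded sequences with $Q' \to 0$ are precompact, and that $Q''$ is the identity plus a compact operator.

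We use the {\L}ojasiewicz--Simon theorem \cite{Simon,Chill} in the following form. If $Q$ is real analytic on a Hilbert space, $Q'(\bar\zeta) = 0$ and $Q''(\bar\zeta)$ is a Fredholm operator, then there are $\theta \in (0, 1/2]$ and $M$ such that
\begin{equation} \label{LS}
  |Q(\zeta) - Q(\bar\zeta)|^{1 - \theta} \le M \| Q'(\zeta) \| \quad \text{for } \zeta \text{ near } \bar\zeta.
\end{equation}
In particular, $Q$ has finitely many critical values below any level.

\begin{theorem} \label{Th_Main}
Let $\cT^*$ be a finite-gap isospectral set. Let $Q \ge 0$ be any function \eqref{Q} that vanishes on $\cT^*$, for instance that of Theorem~\ref{Th_Choice}. For all $L > 0$, $\gamma > 0$ and $\varepsilon \ge 0$, system \eqref{SG}, \eqref{BC}, \eqref{Law}, \eqref{Probe} has the following properties.
\begin{enumerate}
\item[(i)] The set $\cT^*$ is asymptotically stable in $X$, uniformly over the realizations of the probing signal.
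\item[(ii)] If $\varepsilon > 0$, then for every $\zeta^0 \in X$, with probability one, the goal \eqref{Goal} is achieved and $u \in L_2(0, \infty)$.
\item[(iii)] If $\varepsilon = 0$, then for every $\zeta^0 \in X$ either \eqref{Goal} holds, or the solution tends to a compact set of finite-gap strict saddle points of $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{Th_Landscape} and the precompactness of minimizing sequences, $Q(\zeta) \to 0$ if and only if $\dist(\zeta, \cT^*) \to 0$.

(i) Since $\cT^*$ is compact, \eqref{LS} gives $Q^{1-\theta} \le M \|Q'\|$ on a sublevel set $\{ Q < q \}$ with $q > 0$. Put $Q_n = Q(\zeta(nT))$. The free motion preserves $Q$, and $\|d\| \le M Q_n$ on the $n$th period. So, after decreasing $q$, we obtain from \eqref{Descent} that
\begin{equation} \label{Trap}
  Q_n < q \quad \Longrightarrow \quad Q_{n+1} \le Q_n - M^{-1} Q_n^{2 - 2\theta},
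\end{equation}
and that $Q \le 2Q_n$ throughout this period. Hence, once $Q_n < q$, the function $Q$ stays below $2Q_n$ and tends to zero, uniformly over the realizations. Moreover, $\sum Q_n^2 < \infty$. So $d \in L_2(0,\infty)$, and by \eqref{Dissipation} the same holds for $g$ and $u$.

(ii) We first show that whenever $Q(\zeta^0) > 0$, some $\xi_0 \in \Xi$ gives $Q(\zeta(T)) < Q(\zeta^0)$. By \eqref{Dissipation} the choice $\xi_0 = 0$ works, unless it produces $g = 0$ on $[0,T]$. In that case $\zeta = \zeta^f$, and $\zeta^f(T)$ is a critical point by \eqref{Descent}. It is not a minimizer. By Theorem~\ref{Th_Landscape} the open cone $\{ v \mid Q''(\zeta^f(T))[v,v] < 0 \}$ is nonempty.

Any input $u$ is produced in the closed loop by $d = u + \gamma g$. By Lemma~\ref{Lem_Descent} and the chain rule, the derivative of $d \mapsto \zeta(T)$ at $d = 0$ is therefore onto. Cosine polynomials are dense in $L_2(0,T)$, so one of them, $d_0$, is mapped to a vector $v$ of the cone. For $d = \epsilon d_0$ Taylor's formula gives
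$$
  Q(\zeta(T)) = Q(\zeta^0) + \frac{\epsilon^2}{2} Q''(\zeta^f(T))[v,v] + o(\epsilon^2).
$$
For small $\epsilon$ this signal has the form \eqref{Probe} with $\xi_0 \in \Xi$, and the claim is proved.

Now take any $\zeta' \in \cR(\zeta^0)$. The set $\cR(\zeta')$ is compact, and it is mapped into itself by one period with any $\xi \in \Xi$. By the claim, the minimum of $Q$ on it is zero. So some finite sequence from $\Xi$ brings $\zeta'$ into the open set $\{ Q < q \}$. By continuity, and since $\Xi$ is the support of the law of $\xi_n$, this set is reached with a probability that is bounded below on a neighbourhood of $\zeta'$.

Cover $\cR(\zeta^0)$ by finitely many such neighbourhoods. We obtain $n_1$ and $\pi_1 > 0$ such that, from any point of $\cR(\zeta^0)$, the set $\{Q < q\}$ is reached within $n_1$ periods with probability at least $\pi_1$. By independence, the probability that it is not reached within $i n_1$ periods is at most $(1 - \pi_1)^i$. So it is reached almost surely, and (i) applies.

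(iii) The trajectory is precompact by Lemma~\ref{Lem_WellPosed}, and $Q$ is constant on its limit set. Solutions in the limit set therefore have $g = u = 0$. By \eqref{Descent} they consist of critical points, since the free flow is a diffeomorphism preserving $Q$. It remains to apply Theorem~\ref{Th_Landscape}.
\end{proof}

For a general target we work in stages. At stage $n$ we apply \eqref{Law}, \eqref{Probe} with $Q = V_n - \min V_n$, where $V_n$ is given by \eqref{Vn}, and with $\varepsilon = \varepsilon_n$. The stage lasts at least one period, and ends at the first multiple of $T$ at which $V_n < 1/n$.

\begin{theorem} \label{Th_All}
Let $L > 0$ and $\gamma > 0$, and let $(H_n^*)$ be any feasible sequence. There are numbers $\varepsilon_n > 0$, which may be taken arbitrarily small, such that for every $\zeta^0 \in X$ the switched law achieves the goal \eqref{Goal} with probability one.
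\end{theorem}

\begin{proof}
By Theorem~\ref{Th_Landscape}, the minimizers of $V_n$ form a finite-gap isospectral set and $\min V_n \le 0$. By Theorem~\ref{Th_Main}(ii), each stage ends almost surely. Since $\cT^* \ne \emptyset$, the function $D^*$ obeys \eqref{Bounds}. So at the beginning of stage $n+1$ we have $V_{n+1} < \eta_n := (1 + 4L^2)/n$.

Choose an interval $[q', q''] \subset (\eta_n, 2\eta_n)$, $q' < q''$, containing no critical value of $V_{n+1}$. On the band $\{ q' \le V_{n+1} \le q'' \}$ the gradient is bounded away from zero. By \eqref{Descent}, for small $\varepsilon_{n+1}$ a period that starts in the band ends with a lower value of $V_{n+1}$. Moreover, no period that starts in $\{ V_{n+1} \le q'' \}$ raises $V_{n+1}$ by more than $q'' - q'$ at any moment. Hence $V_{n+1} \le q''$ at the multiples of $T$, and $V_{n+1} \le 3\eta_n$ during the whole stage. The choice of $\varepsilon_{n+1}$ does not depend on $\zeta^0$. Corollary~\ref{Cor_Feasible} now gives \eqref{Goal}.
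\end{proof}

Finally, consider the observer of \cite{DFA}. It is a copy $\widehat\zeta$ of the plant with the boundary condition $\widehat z_x(t,L) = u + \alpha(y - \widehat z_t(t,L))$, $\alpha > 0$. Suppose that for all inputs and initial data the error $e = \zeta - \widehat\zeta$ satisfies
\begin{equation} \label{Observer}
  \| e(t) \| \le M \exp(-t/M) \, \| e(0) \|.
\end{equation}
The proof of \cite[Theorem~1]{DFA} gives \eqref{Observer} under the explicit inequalities on $k$, $\beta$ and the observer gain stated there.

\begin{corollary}
If \eqref{Observer} holds, then Theorem~\ref{Th_Main}(ii) remains true, for any initial state of the observer, when $b$ and $Q$ in the controller are evaluated at $\widehat\zeta$.
\end{corollary}

\begin{proof}
The error solves a wave equation with boundary damping and with the source $\sin\widehat z - \sin z$. So the proof of Lemma~\ref{Lem_WellPosed} applies to the pair $(\zeta, e)$. The plant receives the input \eqref{Law} with $\|d\| \le M(Q_n + \|e(nT)\|)$ on the $n$th period. This adds the summable term $M \|e(nT)\|^2$ to \eqref{Trap}. Hence the conclusion holds for every realization once $Q$ and $\|e\|$ are small enough. The closure of any reachable set meets $\{ e = 0 \}$, where the loop coincides with the state feedback loop. So it contains points with $Q = 0$ and $e = 0$, and the covering argument is unchanged.
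\end{proof}

\begin{remark}
By Lemma~\ref{Lem_Flux}, the $4N + 1$ numbers $H$ and $W(L, \lambda_j)$ obey ordinary differential equations driven by $z(t,L)$, $y$ and $u$. Their values at time $L$ can be found from these signals on $[0, 2L]$ by solving \eqref{SG} as an evolution in $x$, as in \cite{SA17}. Thus, if the boundary position is also measured without error, the law \eqref{Law} can be realized from time $2L$ on by a finite-dimensional output feedback, for every $L$.
\end{remark}

\section{Example: Periodic Oscillations of Prescribed Energy}
\label{Sec_Example}

Take $N = 1$, $\lambda_1 = 0$ and $Q = H + \mu D(0) + \mathrm{const}$, where $\mu \ge 0$. Then $A \equiv 1$, and the control law is
\begin{gather*}
  u = -\gamma \big( y + \tfrac12 \mu B|_{x = L} \big) + d, \\
  B_x = -\tfrac12 z_t D, \quad C_x = D \sin\frac z2, \quad D_x = \cos\frac z2 + \tfrac12 z_t B - C \sin \frac z2,
\end{gather*}
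with $B = C = D = 0$ at $x = 0$. It is a boundary damper with one correction term.

\begin{corollary}
For every $H^* > 0$ there is $\mu > 0$ such that all minimizers of $Q$ have energy $H^*$ and generate time-periodic free solutions. For any $\gamma, \varepsilon > 0$ and any initial state, the controlled solution tends to the set of these periodic motions with probability one.
\end{corollary}

\begin{proof}
By Theorem~\ref{Th_Landscape} the minimizers have a common energy $E(\mu)$, and $E(0) = 0$. The function $E$ is continuous, because minimizers for $\mu_i \to \mu$ form a minimizing sequence for $\mu$.

If $E$ were bounded, a weak limit of minimizers as $\mu \to \infty$ would minimize $D(\zeta, 0)$ over $X$. By \eqref{Bounds} the infimum is at least $-L$, and the states $p = 0$, $z = 2\pi \min\{ 1, nx \}$ show that it equals $-L$. It is not attained. Indeed, $(B^2 + C^2 + D^2)_x = 2cD$, so $D(\zeta,0) = -L$ would force $cD = |D| = x$ for all $x$. Then $c \equiv 1$ by continuity, and $D(\zeta,0) = L$. Hence $E$ is unbounded, and $E(\mu) = H^*$ for some $\mu$.

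Consider a free solution in the set of minimizers, and let $\phi(t) = z(t,L)$. Here $a_1 = -\mu/4$. At $x = L$, formulas \eqref{Euler}, \eqref{NoPole} and \eqref{Flux} give $\dot\phi = 2a_1 B$, $a_1 C = -s$ and $\dot B = s + cC$. Therefore
$$
  \ddot\phi + \sin\phi + \frac{\mu}{2} \sin\frac{\phi}{2} = 0.
$$
A bounded solution of this equation is periodic or tends to an equilibrium. The Cauchy data $(\phi, 0)$ at $x = L$ determine $z$, so in the first case $z$ is periodic. In the second case, compactness provides a minimizer with constant $\phi$, which is a stationary solution. For it the quantity $z_x^2/2 - (1 - \cos z)$ does not depend on $x$. It is nonnegative at $x = 0$ and nonpositive at $x = L$. So $z_x(0) = 0$ and $z \equiv 0$, which contradicts $H^* > 0$. The last assertion is Theorem~\ref{Th_Main}(ii).
\end{proof}

\section{Conclusions}

One boundary input suffices to assign all mode energies of the sine-Gordon model, for any parameters and any feasible target. The reason is that the feasible spectra form a convex set, and that goal functions of the form \eqref{Q} acquire no false minima when regarded as functions of the state. Finite-gap targets are reached by a single speed-gradient law and the others by a switched one, in both cases almost surely under weak random probing. The analysis uses the exact integrability of the lossless model. It gives no explicit bound on the transient time, and it does not decide whether the goal is achieved for generic initial data without probing.

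\end{document}
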